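# Certifying Unrolled Hyper-gradients by the Initialization Gradient: Error Bound, Transversality and Hidden Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Augmented Iterative Trajectory (AIT) method for Bi-Level Optimization (BLO) differentiates an unrolled Lower-Level (LL) solver with respect to both the Upper-Level (UL) variable and the initialization. For a non-convex LL subproblem, the unrolled hyper-gradient can be wrong even when the solver has converged. We ask whether the gradient with respect to the initialization detects this error. For gradient descent with nondegenerate LL stationary points, we show that the answer is governed by Morse–Smale transversality. Under this generic property, the error is bounded by the initialization gradient plus a power of the LL residual, uniformly over all horizons and initializations. This yields convergence of asymptotically feasible stationary points without uniform prox-regularity. The property is also necessary for such a guarantee to hold for all objectives and all parametrizations of the given LL function. When it fails, connections between LL saddles can act as hidden constraints. We identify the extra term they add to the limiting optimality condition and show that it occurs already in zero-sum problems.

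## 1 Introduction

Many learning tasks, from hyperparameter tuning to adversarial training, take the form

$$\min_{x\in\mathcal X,\,y}F(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'\in\mathcal Y}f(x,y'),$$

with $x\in\mathbb R^n$ and $y\in\mathbb R^m$. When $f(x,\cdot)$ is non-convex, gradient-based methods work with its set $\tilde{\mathcal S}(x)$ of stationary points. Nondegenerate stationary points move along smooth branches $s^i(x)$. Each branch has a value function $\varphi_i(x)=F(x,s^i(x))$ and a true hyper-gradient $\nabla\varphi_i(x)$.

Liu, Liu, Zeng and Zhang [1], [2] replace the LL subproblem by a trajectory

$$y_0=z,\qquad y_{k+1}=\mathcal T(x,y_k):=y_k-\alpha\nabla_yf(x,y_k).\tag{1}$$

Their Initialization Auxiliary (IA) makes $z\in\mathcal Z$ an optimization variable. Their Pessimistic Trajectory Truncation (PTT) leads to the surrogate

$$\min_{x\in\mathcal X,\,z\in\mathcal Z}\ \phi_K(x,z):=\max_{1\le k\le K}F(x,y_k(x,z)).$$

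Their results on limits of stationary points as $K\to\infty$ assume that the surrogates are prox-regular uniformly in $K$ [1, Theorems 4.2 and 4.7].

This assumption excludes a basic non-convex effect. For bounded functions it forces uniformly bounded subgradients. At an LL saddle, however, $\phi_K$ has a subgradient with $z$-component $(I-\alpha\nabla^2_{yy}f)^K\nabla_yF$, which typically grows exponentially. Since $z$ is optimized, one cannot simply assume that the trajectory avoids saddles.

The non-convex test problem of [1] suggests another approach. Up to a shift it has $f=\sin(x+y)$. Then $y_k+x$ depends only on $x+z$, so

$$\frac{\partial}{\partial x}F(x,y_k(x,z))-(\nabla_xF-\nabla_yF)(x,y_k)=\frac{\partial}{\partial z}F(x,y_k(x,z)).\tag{2}$$

The bracket is the true hyper-gradient formula, evaluated at $y_k$. In this example, the error of unrolling *equals* the IA gradient, which AIT already computes and tries to make small. Identity (2) comes from a translation symmetry, and we ask what remains without it:

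> *Does a small initialization gradient certify the unrolled hyper-gradient, uniformly in the horizon and in the route taken by the trajectory?*

### 1.1 Contributions

We answer this question for the scheme (1) when the LL stationary points are nondegenerate.

- Under a transversality property, we prove a hyper-gradient error bound whose constants depend on neither $K$ nor $z$ (Theorem 4.3). Convergence of asymptotically feasible stationary points follows without prox-regularity.
- Without transversality, and under a qualification condition, we show that the limiting optimality condition gains a sum of Melnikov vectors (Theorem 4.5). For zero-sum objectives, each such vector is realized (Theorem 4.6).
- We deduce that transversality is necessary and sufficient for the certificate (Corollary 4.7).
- We prove that transversality holds generically, and always for separable LL objectives on boxes (Section 4.3).

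## 2 A Brief Review of Existing Works

Unrolled differentiation is well understood for contractive LL iterations [3]. For non-convex LL subproblems, Arbel and Mairal [4] prove that derivatives of the gradient flow converge, locally uniformly in $x$, when a fixed initialization is attracted to a local minimizer. They also correct unrolling by a term built from the initialization gradient, and the correction is exact when the initialization is stationary. This is the closest precedent for our bound, and it corresponds to a constant trajectory.

Bolte, Le, Pauwels and Vaiter [5] study Morse LL objectives. They obtain uniform derivative estimates near local minimizers. They also show that exact critical points of the unconstrained last-iterate IA surrogate correspond to critical points of $F$. Zhang and Razaviyayn [6] bound the cost of optimizing the unrolled objective for non-convex LL subproblems. Their transfer of stationarity to the true objective assumes strong convexity.

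| Work | LL setting | Link to the true hyper-gradient |
|---|---|---|
| [3], [6] | Contractive or strongly convex | Global |
| [4] | Morse–Bott | Within the basin of a minimizer |
| [5] | Morse | Near a minimizer |
| [1] | Non-convex | Asymptotic, under uniform prox-regularity |
| This work | Morse and transversal | All initializations and horizons, with a converse |

Our tools come from dynamical systems. The relation between transversality, bounded solutions of linearized equations and Melnikov vectors is classical [7], [8], as is its connection with Lipschitz shadowing [9]. Lemma 4.2 adapts a compactness argument of Sacker–Sell type [10] to a normal-cone boundary condition. Freeing the initial state to obtain bounded sensitivities is the idea behind least squares shadowing and adjoint shadowing [11], [12]. Proposition 4.9 follows the Kupka–Smale method (cf. [13]), and Theorem 4.6 uses the standard approximation of subgradients under epi-convergence [14]. To our knowledge, the certificate for unrolled BLO, its converse and the description of the spurious limits are new.

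## 3 Stationarity Along the Augmented Trajectory

### 3.1 Three Computable Residuals

For a probability vector $w=(w_1,\dots,w_K)$, extended by zero to all other indices, put

$$\Phi_w(x,z)=\sum_kw_kF(x,y_k(x,z)).$$

The subgradients of $\phi_K$ are the gradients $\nabla\Phi_w$ with $w$ supported on the maximizing indices. The algorithms of [1] use a unit vector $w$, placed at the truncation index or at $K$.

Write $r(x,y)=\|y-\mathcal T(x,y)\|$ and $r_k=r(x,y_k)$. With $\mathcal N$ denoting the normal cone, define

$$d_x=\operatorname{dist}(-\nabla_x\Phi_w,\mathcal N_{\mathcal X}(x)),\qquad d_z=\operatorname{dist}(-\nabla_z\Phi_w,\mathcal N_{\mathcal Z}(z)),\qquad\rho=\sum_kw_kr_k.$$

A **critical sequence at $\bar x$** is a sequence of tuples $(x,z,K,w)$ with $(x,z)\in\mathcal X\times\mathcal Z$, $x\to\bar x$ and $d_x,d_z,\rho\to0$. This covers the $\epsilon_K$-stationary points of $\phi_K$ considered in [1], whenever their truncated iterates are asymptotically LL-stationary on average.

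Let $A_k=\partial_y\mathcal T(x,y_k)$, which is symmetric, and $B_k=\partial_x\mathcal T(x,y_k)$. Back-propagation sets $p_k=0$ for $k>K$ and computes

$$\begin{aligned}p_k&=A_kp_{k+1}+w_k\nabla_yF(x,y_k),\qquad\nabla_z\Phi_w=p_0,\\ \nabla_x\Phi_w&=\sum_kw_k\nabla_xF(x,y_k)+\sum_{k\ge0}B_k^\top p_{k+1}.\end{aligned}\tag{3}$$

### 3.2 Transversality

An **obstruction at $\bar x$** is a non-constant trajectory $(y_k)$ of $\mathcal T(\bar x,\cdot)$ in $\mathcal Y$, together with a nonzero bounded solution of $p_k=A_kp_{k+1}$, of one of two types:

- *complete:* $k$ ranges over all integers;
- *boundary:* $k\ge0$, $y_0\in\mathcal Z$ and $-p_0\in\mathcal N_{\mathcal Z}(y_0)$.

We say that the **transversal LL property** holds at $\bar x$ if there is no obstruction.

Geometrically, a complete obstruction is a covector normal to both an unstable and a stable manifold at a point where they meet. Its absence is the Morse–Smale condition. A boundary obstruction is a normal to $\mathcal Z$ that is also normal to a stable manifold. The property involves neither $F$ nor the dependence of $f$ on $x$.

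## 4 Theoretical Analysis

We fix a reference point $\bar x\in\mathcal X$.

**Assumption 4.1.** The following conditions hold throughout.

1. $\mathcal X$, $\mathcal Y$ and $\mathcal Z\subset\mathcal Y$ are nonempty, compact and convex.
2. $F$ is $C^2$, $f$ is $C^3$, $\|\nabla^2_{yy}f\|\le L$ on $\mathcal X\times\mathcal Y$, and $0<\alpha<1/L$.
3. $\mathcal T$ maps $\mathcal X\times\mathcal Y$ into the interior of $\mathcal Y$, so the projection used in [1] is inactive.
4. Every $y\in\tilde{\mathcal S}(\bar x)$ has an invertible Hessian $\nabla^2_{yy}f(\bar x,y)$ and lies off the boundary $\partial\mathcal Z$ of $\mathcal Z$ in $\mathbb R^m$.

The boundary requirement in item 4 is automatic if $\mathcal Z=\mathcal Y$. Below, $C$ denotes constants independent of $K,w,x,z$, and $x$ stays in a sufficiently small neighborhood of $\bar x$ in $\mathcal X$.

By the implicit function theorem and compactness, $\tilde{\mathcal S}(x)$ consists of finitely many $C^2$ branches $s^i(x)$, and

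$$\operatorname{dist}(y,\tilde{\mathcal S}(x))\le C\,r(x,y)\quad\text{for }y\in\mathcal Y.\tag{4}$$

Let $i(k)$ be the index of a point $s^i(x)$ nearest to $y_k$. With $\Lambda=1/(1-\alpha L)$, the descent lemma and the bi-Lipschitz property of $\mathcal T(x,\cdot)$ give

$$f(x,y_{k+1})\le f(x,y_k)-\frac{r_k^2}{2\alpha},\qquad\Lambda^{-1}r_k\le r_{k+1}\le\Lambda r_k.\tag{5}$$

Hence $\sum_kr_k^2\le C$, and every trajectory converges to a stationary point at each infinite end. A trajectory with one zero residual is constant.

### 4.1 Analysis with Transversality

We first show that back-propagated vectors cannot become large far from their sources.

**Lemma 4.2.** In each case below there are an integer $N$, a number $\theta\in(0,1)$ and a neighborhood of $\bar x$ with the following property. Take $x$ in that neighborhood, a trajectory $(y_k)_{k\ge0}$ in $\mathcal Y$ and any bounded sequence $(p_k)_{k\ge0}$. Put $b_k=p_k-A_kp_{k+1}$.

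(a) With $E=\{k: k<N\text{ or }r_k>1/N\}$, for all $j$,

$$\|p_j\|\le4N\sum_k\theta^{|j-k|}\|b_k\|+\max_{k\in E}\theta^{|j-k|}\|p_k\|.$$

(b) If the transversal LL property holds at $\bar x$ and $y_0\in\mathcal Z$, then with $d=\operatorname{dist}(-p_0,\mathcal N_{\mathcal Z}(y_0))$, for all $j$,

$$\|p_j\|\le4N\Big(\sum_k\theta^{|j-k|}\|b_k\|+\theta^jd\Big).$$

*Proof.* We claim that for some $N$, whenever $\|x-\bar x\|\le1/N$,

$$\|p_j\|\le\tfrac12\max_{|k-j|\le N}\|p_k\|+N\sum_{|k-j|\le N}\|b_k\|+N\,\mathbf 1_{j<N}\,d.\tag{6}$$

In case (a) the claim concerns $j\notin E$, so the last term is absent. In case (b) it concerns all $j$.

Suppose the claim fails for every $N$, at an index $j_N$, and rescale so that $\|p_{j_N}\|=1$. Then $\|p_k\|<2$ and $\|b_k\|<1/N$ for $|k-j_N|\le N$. Also $d<1/N$ if $j_N<N$. Along a subsequence, either $j_N\to\infty$ or $j_N$ is constant.

If $j_N\to\infty$, shift time by $j_N$ and extract a pointwise limit. This gives a complete trajectory at $\bar x$ with a nonzero bounded solution of $p_k=A_kp_{k+1}$. The trajectory is not constant. Indeed, at a stationary point the eigenvalues of $A_k$ lie in $(0,2)\setminus\{1\}$, so every nonzero solution is unbounded. In case (a), non-constancy contradicts $r_{j_N}\le1/N$. In case (b), we have found a complete obstruction.

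If $j_N$ is constant, we are in case (b). The normal cone has a closed graph, so the unshifted limit is a nonzero bounded solution with $-p_0\in\mathcal N_{\mathcal Z}(y_0)$. The matrices $A_k$ are invertible, so $p_0\ne0$ and $y_0\in\partial\mathcal Z$. By Assumption 4.1(4), the trajectory is not constant, and we have a boundary obstruction. This proves (6).

Set $\theta=(3/4)^{1/N}$, fix $j$, and let $\mu=\max_k\theta^{|j-k|}\|p_k\|$ be attained at $l$. If $l\in E$ in case (a), we are done. Otherwise multiply (6) at $l$ by $\theta^{|j-l|}$. Since $\theta^{|j-l|}\le\frac43\theta^{|j-k|}$ for $|k-l|\le N$, we get

$$\mu\le\tfrac23\mu+\tfrac43N\Big(\sum_k\theta^{|j-k|}\|b_k\|+\theta^jd\Big),$$

without the $d$ term in case (a). The conclusion follows from $\|p_j\|\le\mu$. ∎

We next derive the general form of identity (2). Using cutoff functions, choose a Lipschitz matrix field $J(x,y)$ that equals $Ds^i(x)$ for $y$ near $s^i(\bar x)$. Define

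$$h=\nabla_xF+J^\top\nabla_yF,\qquad e(x,y)=\partial_y\mathcal T(x,y)\,J(x,y)+\partial_x\mathcal T(x,y)-J(x,\mathcal T(x,y)).$$

Both are Lipschitz. At $y=s^i(x)$ we have $h=\nabla\varphi_i(x)$, and differentiating $s^i=\mathcal T(x,s^i)$ gives $e=0$. With a subscript $k$ denoting evaluation at $(x,y_k)$, (4) yields

$$\|e_k\|+\|h_k-\nabla\varphi_{i(k)}(x)\|\le Cr_k.\tag{7}$$

For any sequence $p$ and $b_k=p_k-A_kp_{k+1}$, the definition of $e$ gives

$$B_k^\top p_{k+1}=e_k^\top p_{k+1}+J_{k+1}^\top p_{k+1}-J_k^\top p_k+J_k^\top b_k.\tag{8}$$

Summing (8) for the sequence in (3), we obtain

$$\nabla_x\Phi_w-\sum_kw_kh_k=-J_0^\top p_0+\sum_{k\ge0}e_k^\top p_{k+1}.\tag{9}$$

Finally, given $\theta\in(0,1)$, choose $\beta\in(0,1]$ with $\theta\Lambda^\beta<1$. The residuals are bounded, so (5) gives $r_k\le Cr_k^\beta\le C\Lambda^{\beta|k-l|}r_l^\beta$. By Jensen's inequality,

$$\sum_kr_k\sum_l\theta^{|k+1-l|}w_l\le C\sum_lw_lr_l^\beta\le C\rho^\beta.\tag{10}$$

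We can now state the certificate.

**Theorem 4.3.** Suppose the transversal LL property holds at $\bar x$. There are $C>0$, $\beta\in(0,1]$ and a neighborhood $\mathcal U$ of $\bar x$ in $\mathcal X$ such that, for all $x\in\mathcal U$, $z\in\mathcal Z$, $K\ge1$ and all probability vectors $w$,

$$\Big\|\nabla_x\Phi_w(x,z)-\sum_kw_k\nabla\varphi_{i(k)}(x)\Big\|\le C\,(d_z+\rho^\beta).\tag{11}$$

*Proof.* If $z$ is interior to $\mathcal Z$, then $\|p_0\|=d_z$. If $z\in\partial\mathcal Z$, then $r_0$ is bounded away from zero by Assumption 4.1(4), and $p_0=A_0p_1$. In both cases $\|p_0\|\le d_z+Cr_0\|p_1\|$. By (7) and (9), the left side of (11) is therefore at most

$$C\Big(\rho+d_z+\sum_kr_k\|p_{k+1}\|\Big).$$

Apply Lemma 4.2(b) with $\|b_l\|\le Cw_l$ and $d=d_z$. By (10), the last sum is at most $C(\rho^\beta+d_z)$. Since $\rho\le C\rho^\beta$, this proves (11). ∎

For an interior initialization and a truncation index $\bar K$, the hyper-gradient error is thus at most

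$$C\big(\|\nabla_zF(x,y_{\bar K}(x,z))\|+\|\nabla_yf(x,y_{\bar K})\|^\beta\big),$$

however long the trajectory has stayed near saddles.

Every critical sequence has a subsequence along which the **branch weights** $\pi_i=\lim\sum_{k:\,i(k)=i}w_k$ exist. From now on we pass to such a subsequence.

**Corollary 4.4.** Under the transversal LL property, every critical sequence at $\bar x$ satisfies

$$0\in\sum_i\pi_i\nabla\varphi_i(\bar x)+\mathcal N_{\mathcal X}(\bar x).\tag{12}$$

If each $w$ is a unit vector, then $\bar x$ is stationary for a single $\varphi_i$. If each $w$ is supported on the maximizing indices, then $\varphi_i(\bar x)=\lim\phi_K(x,z)$ whenever $\pi_i>0$.

*Proof.* Pass to the limit in (11), using $d_x\to0$ and the closed graph of $\mathcal N_{\mathcal X}$. Unit vectors $w$ give a unit vector $\pi$. If $\pi_i>0$, then $\rho\to0$ provides indices $k$ in the support of $w$ with $i(k)=i$ and $r_k\to0$. By (4), $F(x,y_k)\to\varphi_i(\bar x)$ along them. ∎

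### 4.2 Analysis without Transversality

Every obstruction satisfies $\|p_k\|=O(\theta^{|k|})$. This follows from Lemma 4.2(a) with $b=0$; in the complete case, start the trajectory at time $-t$ and let $t\to\infty$. Its **Melnikov vector**

$$M=\sum_kB_k^\top p_{k+1}\in\mathbb R^n$$

is therefore well defined. It measures how a change of $x$ breaks the connection to first order [8].

A **chain** is a nonempty finite family of obstructions for which the open intervals $(\inf_kf(\bar x,y_k),\sup_kf(\bar x,y_k))$ are pairwise disjoint. Let $\mathcal M(\bar x)$ be the set of sums of Melnikov vectors over chains. This set is invariant under positive scaling. The next theorem shows that it enters the optimality condition as the normal cone of an additional constraint would.

**Theorem 4.5.** Suppose $\mathcal M(\bar x)\cap(-\mathcal N_{\mathcal X}(\bar x))=\emptyset$. Then every critical sequence at $\bar x$ satisfies

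$$0\in\sum_i\pi_i\nabla\varphi_i(\bar x)+\big(\mathcal M(\bar x)\cup\{0\}\big)+\mathcal N_{\mathcal X}(\bar x).$$

*Proof.* We suppress the sequence index and pass to subsequences freely. Take $p$ from (3) and $E$ from Lemma 4.2(a). By (5), the cardinality of $E$ is uniformly bounded. Put $P=\max\{1,\max_{k\in E}\|p_k\|\}$. Lemma 4.2(a) gives $\sup_k\|p_k\|\le CP$.

We may choose times $0=t^0<t^1<\dots<t^Q$ in $E$, with gaps tending to infinity, such that every element of $E$ is within a fixed distance $D$ of one of them. We may also assume that, for each fixed $q$ and $k$,

$$y_{t^q+k}\to y^q_k,\qquad p_{t^q+k}/P\to p^q_k.$$

Here $k\ge0$ for $q=0$, and $k\in\mathbb Z$ otherwise. Since $d_z\to0$, we have $-p^0_0\in\mathcal N_{\mathcal Z}(y^0_0)$.

For $q\ge1$, the trajectory $y^q$ is non-constant because $r_{t^q}>1/N$. Whenever $y^q$ is non-constant, all its residuals are positive, so $\rho\to0$ forces $w_{t^q+k}\to0$ for each $k$. Then either $p^q=0$ or $(y^q,p^q)$ is an obstruction. Let $M^q$ be its Melnikov vector if it is an obstruction, and put $M^q=0$ in all other cases. If any obstructions occur, they form a chain, because $f$ decreases along trajectories.

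We claim that

$$\frac1P\Big(\nabla_x\Phi_w-\sum_kw_kh_k\Big)\to M:=\sum_qM^q.\tag{13}$$

Divide (9) by $P$. By (7), (10) and Lemma 4.2(a), the indices farther than $R$ from every $t^q$ contribute at most $C(\rho^\beta+\theta^{R-D})$. The remaining terms converge one by one. Pass to the limit, and then let $R\to\infty$.

If $y^q$ is non-constant, summing (8) with $b=0$ shows that its terms add up to $M^q$; for $q=0$ these include $-J_0^\top p_0/P$. If $y^0$ is constant, it is interior to $\mathcal Z$. Then $p^0_0=0$ and $e_k\to0$ for each fixed $k$, so it contributes zero. This proves (13).

Suppose $P\to\infty$. Then (13) and $d_x\to0$ give $-M\in\mathcal N_{\mathcal X}(\bar x)$. Some $p^q$ is nonzero, by the definition of $P$. It does not belong to a constant $y^0$, since in that case $p_0^0=0$ and $b_k/P\to0$ imply $p^0=0$. Thus $M\in\mathcal M(\bar x)$, contrary to the hypothesis.

We may therefore assume $P\to P^*<\infty$. By (7) and (13), $\nabla_x\Phi_w\to\sum_i\pi_i\nabla\varphi_i(\bar x)+P^*M$. The conclusion follows from $d_x\to0$. ∎

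We now show that the extra term occurs. Consider a zero-sum objective $F(x,y)=G(x)-f(x,y)$ with $G\in C^2$. By (5), $F$ is nondecreasing along every trajectory. Hence $\phi_K=F(x,y_K)$, and the PTT and last-iterate surrogates coincide.

**Theorem 4.6.** Let $F=G-f$. Let $(\bar y_k,p_k)$ be an obstruction at $\bar x$ with Melnikov vector $M$, such that $\bar y_k\to s:=s^i(\bar x)$ as $k\to+\infty$. If it is complete, assume $\bar y_k\in\mathcal Z$ for $k\le0$, which is automatic when $\mathcal Z=\mathcal Y$. If

$$0\in\nabla\varphi_i(\bar x)+M+\mathcal N_{\mathcal X}(\bar x),$$

then there are $\epsilon_K$-stationary points $(x_K,z_K)$ of $\phi_K$ on $\mathcal X\times\mathcal Z$ with $\epsilon_K\to0$, $x_K\to\bar x$ and $y_K(x_K,z_K)\to s$.

*Proof.* We first use only the indices $k\ge0$. Write $u=(x,z)$, $\bar u=(\bar x,\bar y_0)$ and $\phi_\infty=\sup_K\phi_K$, so that $\phi_\infty(\bar u)=\varphi_i(\bar x)$. With $A_k,B_k$ taken along $(\bar y_k)$, put

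$$\eta=\Big(\nabla\varphi_i(\bar x)+\sum_{k\ge0}B_k^\top p_{k+1},\ p_0\Big).$$

*Step 1.* We show that, for a constant $C_0$ depending on the obstruction,

$$\phi_\infty(u)\ge\phi_\infty(\bar u)+\langle\eta,u-\bar u\rangle-C_0\|u-\bar u\|^2\quad\text{on }\mathcal X\times\mathcal Z.\tag{14}$$

By boundedness, it suffices to consider $u$ near $\bar u$. Let $V$ be a closed ball about $s$ of small radius $\sigma$. By (4), there is $\tau>0$ such that, for $x$ near $\bar x$, every step leaving $V$ has length greater than $\tau$. Put $\gamma=\tau^2/(4\alpha)$. Choose $j$ so that $\bar y_k\in\operatorname{int}V$ for $k\ge j$ and $F(\bar x,\bar y_j)>\varphi_i(\bar x)-\gamma$. At time $j$, both conditions persist for $u$ near $\bar u$.

If the trajectory of $u$ later leaves $V$, that step raises $F$ by at least $2\gamma$. Then $\phi_\infty(u)\ge\phi_\infty(\bar u)+\gamma$, and (14) holds.

Otherwise the trajectory converges to $s^i(x)$, and $\phi_\infty(u)=\varphi_i(x)$. Put $\delta_k=y_k(u)-\bar y_k$, $\xi=x-\bar x$ and $A=\partial_y\mathcal T(\bar x,s)$. For $k\ge j$,

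$$\delta_{k+1}=A\delta_k+v_k,\qquad\|v_k\|\le C(\sigma\|\delta_k\|+\|\xi\|).$$

The sequence $\delta_k$ is bounded, and the symmetric matrix $A$ has no eigenvalue of modulus one. Solving the contracting components forward and the expanding components backward gives $\sup_{k\ge j}\|\delta_k\|\le\|\delta_j\|+C\sup_{k\ge j}\|v_k\|$. These constants do not depend on $\sigma$. Taking $\sigma$ small, we obtain $\sup_{k\ge0}\|\delta_k\|=O(\|u-\bar u\|)$.

Taylor's formula now gives $\delta_{k+1}=A_k\delta_k+B_k\xi+O(\|u-\bar u\|^2)$, uniformly in $k$. Pair this with the summable sequence $p_{k+1}$ and sum over $k$:

$$\langle p_0,\delta_0\rangle+\Big\langle\sum_{k\ge0}B_k^\top p_{k+1},\xi\Big\rangle=O(\|u-\bar u\|^2).$$

Together with the Taylor expansion of $\varphi_i$, this proves (14).

*Step 2.* Let $\eta'$ be the element of least norm in $\eta+\mathcal N_{\mathcal X\times\mathcal Z}(\bar u)$. By convexity of $\mathcal X\times\mathcal Z$, (14) also holds with $\eta'$. Let $u_K=(x_K,z_K)$ minimize

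$$\Psi_K(u)=\phi_K(u)-\langle\eta',u-\bar u\rangle+(C_0+1)\|u-\bar u\|^2$$

over $\mathcal X\times\mathcal Z$. The functions $\Psi_K$ are continuous and nondecreasing in $K$, and $\Psi_K(u_K)\le\phi_\infty(\bar u)$. Any limit point $u$ of $(u_K)$ therefore has $\Psi_l(u)\le\phi_\infty(\bar u)$ for all $l$. By (14), $u=\bar u$. Thus $u_K\to\bar u$, and first-order optimality shows that $u_K$ is $(\|\eta'\|+o(1))$-stationary for $\phi_K$.

The bound on $\Psi_K(u_K)$ also gives $\liminf f(x_K,y_K(u_K))\ge f(\bar x,s)$. By (5), the residuals along the trajectory of $u_K$ satisfy, for each fixed $l$,

$$\limsup_{K\to\infty}\sum_{k=l}^{K-1}r_k^2\le2\alpha\big(f(\bar x,\bar y_l)-f(\bar x,s)\big).$$

The right side tends to zero as $l\to\infty$. For large $l$, all steps between times $l$ and $K$ are thus short, and by (4) and (5) the iterates stay near a single stationary point. Since $y_l(u_K)\to\bar y_l$, we get $y_K(u_K)\to s$.

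*Step 3.* For a boundary obstruction, the hypothesis gives $\eta'=0$, and we are done. For a complete obstruction, apply Steps 1 and 2 to the trajectory started at time $-t$. The corresponding vectors $\eta_t$ tend to $(\nabla\varphi_i(\bar x)+M,0)$, so $\eta'_t\to0$. Letting $t=t(K)$ grow sufficiently slowly completes the proof. ∎

**Corollary 4.7.** Fix $\mathcal Z=\mathcal Y$, $\alpha$ and $f_0=f(\bar x,\cdot)$. Consider all BLOs that satisfy Assumption 4.1 and have LL objective $f_0$ at their reference point. The following are equivalent.

1. The transversal LL property holds for $f_0$.
2. Each of these BLOs satisfies an estimate of the form (11).
3. For each of these BLOs, every critical sequence at the reference point satisfies (12).

*Proof.* Theorem 4.3 and the proof of Corollary 4.4 give $1\Rightarrow2\Rightarrow3$.

Suppose $(y_k,p_k)$ is an obstruction. Since $f_0$ strictly decreases along it, a small ball about $y_0$ contains no other $y_k$ and no stationary point. Choose a smooth $\chi$ supported in this ball with $\nabla\chi(y_0)=p_1$. Take $f(x,y)=f_0(y)+x\chi(y)$ on a small interval $\mathcal X$ centered at $\bar x=0$. Assumption 4.1 holds with a slightly larger $L$, and $M=-\alpha\|p_1\|^2\ne0$.

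For $G(x)=-Mx$, every branch has $\nabla\varphi_i(0)=-M$, so (12) is impossible. Theorem 4.6 nevertheless provides a critical sequence at $0$. ∎

### 4.3 Verifying the Transversal LL Property

**Proposition 4.8.** If $f(\bar x,\cdot)$ is a sum of functions of single coordinates and $\mathcal Z=\mathcal Y$ is a box, then the transversal LL property holds at $\bar x$.

*Proof.* The trajectory and the equation $p_k=A_kp_{k+1}$ decouple. Take a coordinate in which $p$ is nonzero. Forward boundedness of $p$ forces this coordinate of the trajectory to converge to a repelling fixed point, so the coordinate is constant. In the complete case, $p$ is then unbounded backward. In the boundary case, the coordinate is interior to its interval, so the corresponding entry of $p_0$ is zero. Both conclusions are contradictions. ∎

**Proposition 4.9.** Let $f$ be $C^\infty$ and let $\mathcal Z$ be a polytope. There are a neighborhood $\mathcal U$ of $\bar x$ and finitely many smooth cutoff functions $\chi_q$ with the following property. For each $x\in\mathcal U$ and almost every $c=(c_q)$ in a fixed neighborhood of zero, the objective

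$$f_c(x,y)=f(x,y)+\sum_q\chi_q(y)\langle c_q,y\rangle$$

has the transversal LL property at $x$.

*Proof.* We use two standard results.

- A hyperbolic fixed point of a smooth local diffeomorphism has smooth local stable and unstable manifolds. They contain the tails of all trajectories converging to it forward and backward, respectively, and their tangent vectors decay in the corresponding time direction [15].
- If a smooth family of maps is jointly transversal to a submanifold, then almost every member is transversal to it [16, Chapter 3].

Choose disjoint open balls $V_i\subset\mathcal Y\setminus\partial\mathcal Z$ about the points $s^i(\bar x)$, so small that no step leads from the closure of one to the closure of another. Let $V_i'$ be the concentric balls of half the radius. Cover $\mathcal Y\setminus\bigcup V_i$ by finitely many open balls $O_q$ whose closed doubles $O_q'$ miss $\bigcup V_i'$ and satisfy

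$$\max_{O_q'}f(\bar x,\mathcal T(\bar x,\cdot))<\min_{O_q'}f(\bar x,\cdot).$$

This is possible by (5). Let $\chi_q$ equal one on $O_q$ and be supported in $O_q'$. For $(x,c)$ near $(\bar x,0)$, these properties and Assumption 4.1 persist, and no new stationary point appears. In particular, a trajectory of the perturbed map $\mathcal T_c$ visits each $O_q'$ at most once.

Fix $x$. The local stable and unstable manifolds $W_i^s,W_i^u\subset V_i'$ do not depend on $c$. Fix $i$ and $l\ge1$. Let $W$ be either $W_j^u$ with $j\ne i$, or the relative interior of a face of $\mathcal Z$ contained in $\partial\mathcal Z$.

If $y_0\in W$ and $y_l\in W_i^s$, then $y_t\in O_q$ for some $q$ and some $t<l$. The derivative of $y_l$ with respect to $c_q$ is $-\alpha A_{l-1}\cdots A_{t+1}$, which is invertible. Hence, for almost every $c$, the map $\mathcal T_c^l|_W$ is transversal to $W_i^s$ for all of the countably many triples $(i,l,W)$.

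Take such a $c$, and suppose there is an obstruction. After a time shift in the complete case, $y_0\in W$ and $y_l\in W_i^s$ for one of these triples. For any solution of $v_{k+1}=A_kv_k$, the product $\langle p_k,v_k\rangle$ is constant. Since $p$ is bounded, $p_l$ is orthogonal to the tangent space of $W_i^s$. Likewise $p_0$ is orthogonal to the tangent space of $W$; for a face, this follows from $-p_0\in\mathcal N_{\mathcal Z}(y_0)$. Transversality gives $p_l=0$, a contradiction. ∎

## 5 Examples

We take $\mathcal Z=\mathcal Y$, and $\mathcal X$ a small interval centered at $\bar x=0$.

**The IA gradient is needed.** Let $f=\sin(x+y)$, $F=y$ and $\mathcal Y=[-\pi/2-1,\,3\pi/2+1]$. Proposition 4.8 applies, and every branch has $\varphi_i'\equiv-1$. Put $S(v)=v-\alpha\cos v$. For $x+z\in[\pi/2,3\pi/2]$, we have $\phi_K=S^K(x+z)-x$.

The derivative $(S^K)'$ equals $(1+\alpha)^K$ at $\pi/2$ and tends to zero at every other point of this interval. Let $v_K$ be the largest point of the interval at which it equals one. Dominated convergence gives

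$$\tfrac{3\pi}2-S^K(v_K)=\int_{v_K}^{3\pi/2}(S^K)'(v)\,dv\to0.$$

Thus, for *every* $x$, the initialization $z=v_K-x$ gives $\nabla_x\phi_K=0$ and $\rho\to0$. Only $d_z=1$ reveals the error.

These points are exactly stationary for $\phi_K+g$ with $g(z)=-z$. The prior regularization of [1] can therefore bias stationary points in the non-convex case. For an $\ell$-Lipschitz prior, a stationary point has $d_z\le\ell$, so (11) bounds this additional bias by $C\ell$.

**The LL residual is needed.** Let $f=y^2/2$, $\alpha=1/2$ and $\mathcal Y=[-3,3]$. Choose a smooth $F$ equal to $x$ for $|y|\le0.6$ and to $2+x^2+(y-1)^2$ near $y=1$. Then $(x,z)=(0,2)$ is a strict local minimizer of every $\phi_K$, with truncation index $1$. The true value function is $\varphi(x)=x$, which is not stationary at $0$.

**The exponent cannot be universal.** Let $y=(a,b)$, $F=b$ and $f=\sin a+\frac\lambda2b^2-x\chi(a)b$, with $0<\lambda<1$. Here $\chi\ge0$ is smooth, is supported in $(\pi/2,3\pi/2)$, and has $\chi(\pi)=1$. Take $\mathcal Y$ to be the product of the interval in the first example with $[-1,1]$. Proposition 4.8 applies, and all $\nabla\varphi_i(0)$ vanish.

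Take $x=0$, $z=(S^{-t}(\pi),0)$, $K=t+l$, and let $w$ be the unit vector at $K$. By (3) and the linear convergence of $S^l(\pi)$,

$$\nabla_x\Phi_w\ge\alpha(1-\alpha\lambda)^{l-1},\qquad d_z=(1-\alpha\lambda)^{t+l},\qquad\rho=O((1-\alpha)^l).$$

Letting $t\to\infty$ and then $l\to\infty$ in (11) forces $\beta\le\log(1-\alpha\lambda)/\log(1-\alpha)$. This bound tends to zero with $\lambda$.

**A hidden constraint.** Let $f$ satisfy Assumption 4.1 and agree, near the segment $[-1,1]\times\{0\}\subset\mathcal Y$, with

$$a^3/3-a-ab^2+xb.$$

At $x=0$, this segment carries trajectories $(a_k,0)$ from the saddle $(-1,0)$ to the saddle $(1,0)$. The vectors $p_k=(0,\omega_k)$ with $\omega_k=(1+2\alpha a_k)\omega_{k+1}$ have constant sign and decay at both ends. They form an obstruction with $M=-\alpha\sum_k\omega_k$, which can be scaled to any nonzero number.

By Theorem 4.6, there is a critical sequence at $x=0$ for $F=G-f$ whenever $G'(0)\ne0$. For large $|G'(0)|$, all true hyper-gradients at $0$ are nonzero and have the same sign. Along this sequence, the surrogate behaves as though $x=0$ were a constraint.

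## 6 Conclusion

Together with the LL residual, the initialization gradient computed by AIT bounds the hyper-gradient error uniformly in the horizon. For nondegenerate LL stationary points, this holds for all objectives and parametrizations exactly when the LL dynamics is transversal. Otherwise, Melnikov vectors can enter the limiting optimality condition and create spurious limits. Our constants come from compactness and are not explicit. Active LL projections, degenerate stationary points and the time-varying accelerated schemes of [1] are not covered.
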